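\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lone}[1]{\Vert #1\Vert_1}
\newcommand{\linf}[1]{\Vert #1\Vert_\infty}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Epoch}{\mathsf{Epoch}}
\newcommand{\Grid}{\mathsf{Grid}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}

\title{A Splitting Method for Optimal Transport\\ with Near-Optimal Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

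\begin{document}
\maketitle

\begin{abstract}
Mai, Lindb\"ack and Johansson showed that Douglas-Rachford splitting solves $m\times n$ optimal transport problems with iterations as cheap as Sinkhorn's. Their $O(1/\epsilon)$ bound grows polynomially with the dimension, and their linear rate depends on a Hoffman constant of the data. We remove both limitations by giving each entry of the plan its own penalty parameter, proportional to the largest displacement of that entry so far. Let $\ell=\min(m,n)$. The resulting method reaches accuracy $\epsilon$ in $O(\log(\ell)/\epsilon)$ iterations. With a fixed restart schedule, it converges linearly on every instance with factor $1-\Theta(1/(\ell\log mn))$, whatever the costs and marginals, and it never needs more than $O(\ell\log(mn)\log^2(1/\epsilon))$ iterations. For uniform marginals with $m=n$, a second schedule needs $O(n\log n\log(1/\epsilon))$ iterations for every cost matrix. The best previous bounds for comparable methods grow as $n^{1.5}$ locally, and globally as $n^{3.5}$ times the common denominator of the data. We also prove that every symmetric method built on row and column reductions needs $\Omega(\min(\ell,1/\epsilon))$ iterations, so our bounds are optimal in this class up to logarithmic factors.
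\end{abstract}

\section{Introduction}
This paper asks how many cheap iterations are needed to solve the linear program of discrete optimal transport (OT):
\begin{align}\label{eq:ot}
 \underset{X\ge 0}{\text{minimize}}\quad \ip{C}{X}
 \qquad\text{subject to}\quad X\ones_n=p,\quad X^\top\ones_m=q .
\end{align}
Here $p\in\R^m$ and $q\in\R^n$ are probability vectors with positive entries, $m,n\ge2$, and the costs are scaled so that $0\le C_{ij}\le1$. We write $\ell=\min(m,n)$. By a cheap iteration we mean a bounded number of entrywise operations and row or column sums. Such iterations cost $O(mn)$ and parallelize well, which is why GPU solvers rely on them.

Mai, Lindb\"ack and Johansson \cite{MLJ} designed a Douglas-Rachford (DR) method of this kind, called DROT, and proved two rates for it. The first is an ergodic $O(1/k)$ rate. Its constant involves Frobenius norms of a primal-dual solution, and for uniform marginals with $m=n$ it can be of order $\sqrt n$ for the best penalty parameter. The second is a linear rate. Its factor is determined by a Hoffman constant of the optimality system, which depends on $C$, $p$ and $q$ and comes with no estimate. We show that a variable-metric version of the splitting has rates of both types that are explicit, and whose dependence on the dimension is nearly the best possible.

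\subsection{Related work}
We group earlier results by the type of guarantee, and then list the ideas that we borrow.

\paragraph{Sublinear rates}
Sherman's area convexity \cite{She} gives an $\widetilde O(1/\epsilon)$ iteration bound for OT \cite{JST}. Jambulapati and Tian \cite{JT} sharpened it to $O(\log(n)/\epsilon)$ for $m=n$. These are extragradient methods with entropic updates. The bounds for Euclidean splitting methods, including the Halpern-accelerated method of \cite{ZGYS}, are stated in terms of Euclidean distances that grow with the dimension.

\paragraph{Linear rates}
Lindb\"ack, Wang and Johansson \cite{LWJ} extended DROT to regularized problems and proved a local linear rate. Van Treek et al.\ \cite{vT} derive linear rates for DR from error bounds that hold near the solution set. Hou and Toh \cite{HT} recently proved R-linear convergence of a Bregman ADMM for OT, with a penalty and a factor that depend on the instance.

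Explicit bounds are rarer. Hinder's bound \cite{Hin} for the restarted primal-dual hybrid gradient method (PDHG) on totally unimodular programs is linear in the magnitude of the integer data. The closest result to ours is that of Lu and Yang \cite{LY}. They show that restarted PDHG for OT has local complexity $\widetilde O((m+n)^{1.5}\log(1/\epsilon))$ and, when all data are multiples of $1/M$, global complexity
\begin{align}\label{eq:pdot}
 \widetilde O\big((m+n)^{3.5}M+(m+n)^{1.5}\log(1/\epsilon)\big).
\end{align}
Cole, Hertrich, Tao and V\'egh \cite{CHTV} avoid the dependence on $M$ by combining a fast gradient method with variable fixing. For $m=n$, their theorem gives $O(n^5\log^3(n/\epsilon))$ gradient steps.

\paragraph{Methods with expensive iterations}
OT can be solved to high accuracy in almost linear time by an interior point method with dynamic graph data structures \cite{CKL}. Cutting plane methods \cite{Vai} solve the dual with $\widetilde O(\ell)$ subgradient evaluations, using dense linear algebra between evaluations. These algorithms lie outside the class studied here, and we do not improve on the best sequential running time for OT.

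\paragraph{Borrowed ideas}
With a fixed metric, our iteration is the diagonally preconditioned PDHG of \cite{PC}, a relative of the alternating step method of \cite{EB}. Weighting the dual metric by the marginals of a primal quantity is the idea behind Sherman's regularizer \cite{She}. A step size proportional to the largest distance travelled appears, for stochastic gradient descent, in \cite{IHC}. Our restarts use separate primal and dual scales, as in double scaling for network flows \cite{AGOT}. They rest on proximity bounds in the tradition of \cite{CGST}, which were brought to first-order methods in \cite{CHTV}. The lower bound uses the symmetry argument for anonymous networks \cite{Ang}.

\subsection{Contributions}
We introduce a rule for choosing entrywise penalties in DR splitting, together with a restart schedule for it. They give the following results.
\begin{itemize}
\item Without restarts, the error after $k$ iterations is at most $(10\,\mathcal I+21)/k$, where $\mathcal I\le\ln\ell$ is the mutual information of an optimal plan (Theorem~\ref{thm:sub}). This removes the polynomial dimension factor from \cite[Theorem~1]{MLJ}. It matches the worst-case order of \cite{JT} using only weighted Euclidean proximal steps.
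\item With restarts, the method converges linearly with a factor $1-\Theta(1/(\ell\log mn))$ that depends on $m$ and $n$ only (Theorem~\ref{thm:lin}). This is our main result, and it replaces the problem-dependent factor of \cite[Theorem~2]{MLJ}. The data enter only through a transient that is polylogarithmic in their degeneracy. In the setting of \eqref{eq:pdot}, the complexity is
\begin{align}\label{eq:ours}
 O\Big(\ell\log(mn)\,\min\big\{\log^2(1/\epsilon),\ \log^2(\ell M)+\log(1/\epsilon)\big\}\Big).
\end{align}
\item For uniform or otherwise well-separated marginals, the transient disappears for all real cost matrices (Theorem~\ref{thm:unif}).
\item A class of methods containing Sinkhorn, DROT, restarted PDHG and ours needs $\Omega(\min(\ell,1/\epsilon))$ iterations (Theorem~\ref{thm:low}).
\end{itemize}
The upper bounds concern the modified method. We do not claim them for DROT with a scalar penalty.

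\section{Background}
\paragraph{Notation}
The norms $\lone{\cdot}$ and $\linf{\cdot}$ are entrywise, also for matrices. Distances between plans are measured in $\lone{\cdot}$, and distances between dual vectors in $\linf{\cdot}$. Products $\odot$, quotients, maxima and absolute values act entrywise, as do $[x]_+=\max(x,0)$ and $\soft(x,t)=\sign(x)[|x|-t]_+$. We use $0\ln0=0$ and assume $0<\epsilon\le1/2$.

\paragraph{OT and optimality conditions}
Put $b=(p,q)$ and $\A X=(X\ones_n,X^\top\ones_m)$. For a \emph{potential} $y=(\mu,\nu)\in\R^{m+n}$, we have $(\A^*y)_{ij}=\mu_i+\nu_j$. The slack matrix and the Lagrangian are
\[
 S(y)=C-\A^*y,\qquad L(X,y)=\ip{C}{X}+\ip{y}{b-\A X}=\ip{b}{y}+\ip{S(y)}{X}.
\]
The dual of \eqref{eq:ot} maximizes $\ip by$ subject to $S(y)\ge0$. A feasible pair is optimal exactly when its gap $\ip{S(y)}{X}$ vanishes. Let $\OPT$ be the optimal value and $\mathcal X^\star$ the set of optimal plans. We measure the quality of $X\ge0$ by
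\[
 \res(X)=\lone{\A X-b},\qquad \Phi(X)=\ip CX+\res(X),\qquad \err(X)=\Phi(X)-\OPT .
\]
The rounding procedure of Altschuler, Weed and Rigollet \cite{AWR} shows that $\err$ controls both infeasibility and suboptimality. We use it in the following form, proved in Appendix~\ref{app:pert}.

\begin{lemma}\label{lem:round}
From any $X\ge0$ one can compute, in $O(mn)$ operations, a feasible plan $\tilde X$ with
\[
 \lone{\tilde X-X}\le2\res(X)\qquad\text{and}\qquad
 \big(\ip C{\tilde X}-\OPT\big)+\tfrac12\res(X)\le\err(X).
\]
\end{lemma}

Two numbers describe how close an instance is to a change of combinatorial type. Let $\delta_b$ be the smallest nonzero value of $|\sum_{i\in U}p_i-\sum_{j\in V}q_j|$ over sets $U$ of rows and $V$ of columns. A \emph{cycle} is a matrix $Z$ whose entries alternate between $+1$ and $-1$ along a simple cycle of the complete bipartite graph and vanish elsewhere. Let $\delta_C$ be the smallest nonzero value of $|\ip CZ|/\lone Z$ over cycles, or $1$ if there is no such value. Then
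\[
 \delta=\min(\delta_b,\delta_C)\in(0,1]
\]
for every instance, including degenerate ones. If all data are multiples of $1/M$, then $\delta\ge1/(2\ell M)$.

\paragraph{Douglas-Rachford splitting}
To minimize a sum $f+g$ of closed convex functions, the DR method \cite{LM} iterates
\begin{align}\label{eq:dr}
 Y_{k+1}=Y_k+\prox_g\big(2\prox_f(Y_k)-Y_k\big)-\prox_f(Y_k).
\end{align}
The proximal maps may be taken in any Euclidean norm. A scalar penalty parameter corresponds to a multiple of the standard norm, and entrywise penalties correspond to a diagonal one.

\section{Douglas-Rachford splitting with entrywise penalties}
DROT projects onto both marginal constraints at once. In a general diagonal norm, that projection requires a linear solve. We therefore keep one copy of the plan for the row constraints and another for the column constraints, which makes both proximal maps explicit.

\subsection{Algorithm derivation}
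Fix a center $(X_0,y_0)$ with $X_0\ge0$, a radius $R>0$ and a threshold $\lambda\ge0$. We apply the splitting to
\begin{align}\label{eq:saddle}
 \min_{X\ge0}\ \max_{y\in B}\ L_\lambda(X,y):=L(X,y)+\lambda\lone{X-X_0},
 \qquad B=\{y:\linf{y-y_0}\le R\}.
\end{align}
Let $\rho>0$ be an $m\times n$ matrix of penalties. Appendix~\ref{app:dr} shows that, once the copies are eliminated, \eqref{eq:dr} becomes Steps~3--4 of Algorithm~\ref{alg:base}, where $\mathsf P_B$ clips to the box $B$.

\begin{algorithm}[ht]
\caption{DR splitting for OT with entrywise penalties}\label{alg:base}
\begin{algorithmic}[1]
\REQUIRE center $(X_0,y_0)$, radius $R$, threshold $\lambda$, weight matrix $W_0>0$, length $K$
\FOR{$k=0,\dots,K-1$}
\STATE $\rho_k=W_k/(8R)$
\STATE $X_{k+1}=\big[X_0+\soft\big(X_k-X_0-\rho_k\odot S(y_k),\,\lambda\rho_k\big)\big]_+$
\STATE $y_{k+1}=\mathsf P_B\big(y_k+(b-\A(2X_{k+1}-X_k))/(2\A\rho_k)\big)$
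\STATE $W_{k+1}=\max(W_k,|X_{k+1}-X_0|)$
\ENDFOR
\ENSURE $\bar X_K=\frac1K\sum_{k=1}^KX_k$ and $\bar y_K=\frac1K\sum_{k=1}^Ky_k$
\end{algorithmic}
\end{algorithm}

Step~5 is the penalty rule. Raising a penalty increases the dual part of the usual DR energy and decreases its primal part. The rule raises a penalty only when the entry has just reached a record displacement. At such a moment, the decrease pays for the increase up to a logarithmic term (Lemma~\ref{lem:gap}).

\paragraph{Restarts}
Set
\begin{align}\label{eq:K}
 \kappa=1024\,\ell,\qquad K^\star=\lceil 25000\,\kappa\ln(75mn)\rceil=\Theta(\ell\log mn).
\end{align}
Given $X\ge0$, a potential $y$ and radii $P,D>0$, let $\Epoch(X,y,P,D)$ be the output of Algorithm~\ref{alg:base} with
\begin{gather*}
 (X_0)_{ij}=\begin{cases}X_{ij}&\text{if }S(y)_{ij}\le5D,\\0&\text{otherwise,}\end{cases}
 \qquad y_0=y,\\
 R=3D,\qquad \lambda=\frac{2D}{\kappa},\qquad (W_0)_{ij}=\frac{P}{mn},\qquad K=K^\star.
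\end{gather*}
Think of $P$ as the uncertainty in the plan and of $D$ as the uncertainty in the potential. An epoch need not halve the distance to the solution set, since a tiny change in the costs can move the optimal plan a long way. What it does achieve is a trade. Its output plan is accurate at the scales $(P/32,16D)$, and its output potential is accurate at the scales $(16P,D/32)$; see Lemma~\ref{lem:epoch}.

We therefore arrange the epochs in a grid, passing plans along one axis and potentials along the other. Since $32>16$, both radii shrink along the diagonal. This is Algorithm~\ref{alg:grid}. Once the radii are below $\delta$, the losses in the trade no longer matter, and each epoch divides both radii by $32$. Algorithm~\ref{alg:restart} alternates between the two regimes, so it does not need to know $\delta$.

\begin{algorithm}[ht]
\caption{$\Grid(y,D,J)$}\label{alg:grid}
\begin{algorithmic}[1]
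\STATE $y^0=\dots=y^J=y$
\FOR{$t=0,\dots,J$}
\STATE $X=0$
\STATE \textbf{for} $s=0,\dots,J$ \textbf{do} $(X,y^s)\gets\Epoch\big(X,\,y^s,\,16^t32^{-s},\,16^s32^{-t}D\big)$
\ENDFOR
\ENSURE $(X,y^J)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Restarted splitting}\label{alg:restart}
\begin{algorithmic}[1]
\FOR{$J=1,2,4,8,\dots$}
\STATE $(X,y)\gets\Grid(0,1,J)$
\STATE \textbf{for} $i=1,\dots,J^2$ \textbf{do} $(X,y)\gets\Epoch\big(X,\,y,\,2^{-J-5i},\,2^{-J-5i}\big)$
\ENDFOR
\ENSURE $X^{(N)}$, a matrix with the smallest $\Phi$ among the outputs of the first $N$ epochs
\end{algorithmic}
\end{algorithm}

\subsection{Convergence rates}
We now state the guarantees; the proofs are in Appendix~\ref{app:proofs}. The first needs no restarts.

\begin{theorem}[Sublinear rate]\label{thm:sub}
Run Algorithm~\ref{alg:base} with $X_0=0$, $y_0=0$, $R=1$, $\lambda=0$ and $W_0=pq^\top$. For every $k\ge1$ and every $X^\star\in\mathcal X^\star$,
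\[
 \err(\bar X_k)\le\frac{10\,\mathcal I+21}{k},\qquad\text{where}\quad
 \mathcal I=\sum_{i,j}X^\star_{ij}\ln\frac{X^\star_{ij}}{p_iq_j}\le\ln\ell .
\]
\end{theorem}

With these inputs, Steps~3 and~5 reduce to $X_{k+1}=[X_k-W_k\odot S(y_k)/8]_+$ and $W_{k+1}=\max(W_k,X_{k+1})$. There is nothing to tune, and the iterates can contain exact zeros, as in DROT. For high accuracy, restarts do much better.

\begin{theorem}[Linear rate]\label{thm:lin}
For every instance of \eqref{eq:ot}, the output of Algorithm~\ref{alg:restart} after $N$ epochs, that is, after $k=NK^\star$ iterations, satisfies the following.
\begin{enumerate}
\item[(i)] If $N\ge7$, then $\err(X^{(N)})\le2^{-\sqrt{N/28}}$.
\item[(ii)] If $N\ge28\log_2^2(2/\delta)$, then
\[
 \err(X^{(N)})\le r^k\qquad\text{and}\qquad \dist(X^{(N)},\mathcal X^\star)\le\frac4\delta\,r^k,
\]
where $r=2^{-1/(6K^\star)}=1-\Theta\big(1/(\ell\log mn)\big)$ depends on $m$ and $n$ only.
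\end{enumerate}
\end{theorem}

Part (i) gives error $\epsilon$ in $O(\ell\log(mn)\log^2(1/\epsilon))$ iterations for arbitrary real data. Part (ii) gives both error and distance at most $\epsilon$ in
\[
 O\big(\ell\log(mn)\,[\log^2(2/\delta)+\log(1/\epsilon)]\big)
\]
iterations. Together they imply \eqref{eq:ours}. The larger dimension appears only inside a logarithm. Compared with \eqref{eq:pdot}, the dependence on $M$ is exponentially smaller, and the coefficient of $\log(1/\epsilon)$ drops from $(m+n)^{1.5}$ to $\ell\log mn$.

In many applications the marginals are simple and the costs are not. A lower bound on $\delta_b$ then suffices for a linear rate with no transient.

\begin{theorem}[Linear rate, uniformly in the costs]\label{thm:unif}
Let $0<\delta'\le\delta_b$. There is a schedule of epochs, depending only on $m$, $n$, $\delta'$ and $\epsilon$, that returns $X\ge0$ with $\err(X)\le\epsilon$ after
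\[
 O\Big(\ell\log(mn)\,\log\Big(2+\frac1{\ell\delta'}\Big)\log\frac1\epsilon\Big)
\]
iterations. For uniform marginals this is $O(\ell\log^2(mn)\log(1/\epsilon))$, and if also $m=n$ it is $O(n\log n\log(1/\epsilon))$.
\end{theorem}

To see how much room is left, consider the following model. A \emph{symmetric method} stores a state for each entry, each row and each column, and one global state. Initially these are $C_{ij}$, $p_i$, $q_j$ and $(m,n,\epsilon)$. A \emph{step} consists of three updates:
\begin{enumerate}
\item each entry state is recomputed from itself and from the row, column and global states that it belongs to;
\item each row or column state is recomputed from itself, the global state and the multiset of its entry states;
\item the global state is recomputed from itself and the two multisets of row states and column states.
\end{enumerate}
The output $X_{ij}\ge0$ is computed from the same inputs as in the first update. The states and the deterministic update rules are arbitrary, except that the rules cannot use the indices $i,j$. An iteration of Sinkhorn, DROT, restarted PDHG or Algorithm~\ref{alg:base} takes $O(1)$ steps. The model also allows momentum, adaptive step sizes and adaptive restarts.

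\begin{theorem}[Lower bound]\label{thm:low}
A symmetric method that achieves $\err(X)\le\epsilon$ on every $m\times n$ instance takes at least $\min(\ell,\lfloor1/(4\epsilon)\rfloor)-2$ steps on some instance.
\end{theorem}

By Theorems~\ref{thm:sub}, \ref{thm:lin} and \ref{thm:low}, the iteration complexity of OT in this model is $\min(\ell,1/\epsilon)$, up to factors polylogarithmic in $mn/\epsilon$.

\subsection{Implementation}
Steps~2, 3 and~5 of Algorithm~\ref{alg:base}, the running average, and the row and column sums of $X_{k+1}$ and $W_{k+1}$ can all be computed in one pass over the matrices. Step~4 then involves vectors only. An iteration thus takes $O(mn)$ work and $O(\log mn)$ parallel depth, with no exponentials or linear solves. It uses a constant number of $m\times n$ arrays, a few more than DROT. Algorithm~\ref{alg:grid} stores $J+1$ potentials in addition.

Epochs of the grid with the same value of $s+t$ do not depend on each other. With $J+1$ copies of the arrays, a grid can therefore be run in $2J+1$ parallel rounds of epochs. Taking $J=\lceil\log_2(1/\epsilon)\rceil$ in Lemma~\ref{lem:grid} gives error $\epsilon$ in $O(\ell\log(mn)\log(1/\epsilon))$ parallel iterations for all data.

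All statements assume exact arithmetic. The constants in \eqref{eq:K} were chosen to keep the proofs short and are too large for practical use. We report no experiments.

\section{Conclusions}
Entrywise penalties, set by a running maximum, let DR splitting adapt to the $\ell_1$--$\ell_\infty$ geometry of OT while keeping its iterations cheap. The resulting sublinear rate is nearly dimension-free. The linear rate depends only on the dimensions, and the overall complexity is optimal among symmetric methods up to logarithmic factors. We do not know whether $\log^2(1/\epsilon)$ in the data-independent bound can be reduced to $\log(1/\epsilon)$ for arbitrary real marginals without extra parallel work.

\appendix

\section{Proofs of convergence rates}\label{app:proofs}
All the upper bounds come from one estimate for Algorithm~\ref{alg:base}.

\begin{lemma}\label{lem:gap}
Suppose that every $y\in B$ satisfies
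\begin{align}\label{eq:slack}
 S(y)_{ij}\ge-4R\ \text{ for all } i,j,\qquad S(y)_{ij}\le4R\ \text{ whenever }(X_0)_{ij}>0 .
\end{align}
Then, for all $X\ge0$ and $y\in B$, with $a_{ij}=|X-X_0|_{ij}$,
\[
 L_\lambda(\bar X_K,y)-L_\lambda(X,\bar y_K)\le\frac RK\sum_{i,j}\Big(10\,a_{ij}\ln\frac{a_{ij}}{(W_0)_{ij}}+17a_{ij}+4(W_0)_{ij}\Big).
\]
\end{lemma}

\begin{proof}
\emph{One iteration.} Write $z_k=(X_k,y_k)$ and $z=(X,y)$. Define the symmetric operator
\[
 M_k(U,v)=\big(U/\rho_k+\A^*v,\ \A U+2(\A\rho_k)\odot v\big)
\]
and the quadratic form $Q_k(\zeta)=\frac12\ip{M_k\zeta}{\zeta}$. This form is a sum over the entries $(i,j)$. If $w=(W_k)_{ij}$, $u=U_{ij}$, and $v',v''$ are the components of $v$ at row $i$ and column $j$, then the entry contributes
\begin{align}\label{eq:Q}
 \frac{4R}{w}u^2+u(v'+v'')+\frac{w(v'^2+v''^2)}{8R}
 =\frac{4R}{w}\Big(u+\frac{w(v'+v'')}{8R}\Big)^2+\frac{w(v'-v'')^2}{16R}.
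\end{align}
In particular, $Q_k\ge0$.

Step~3 minimizes $\ip{S(y_k)}{X}+\lambda\lone{X-X_0}+\sum_{i,j}(X-X_k)_{ij}^2/(2(\rho_k)_{ij})$ over $X\ge0$. Its optimality condition, together with $S(y_{k+1})=S(y_k)+\A^*(y_k-y_{k+1})$, gives
\[
 L_\lambda(X_{k+1},y_{k+1})-L_\lambda(X,y_{k+1})
 \le\ip{(X_k-X_{k+1})/\rho_k+\A^*(y_k-y_{k+1})}{X_{k+1}-X}.
\]
Clipping is the projection onto $B$ in every diagonal norm, so Step~4 gives
\[
 L_\lambda(X_{k+1},y)-L_\lambda(X_{k+1},y_{k+1})
 \le\ip{\A(X_k-X_{k+1})+2(\A\rho_k)\odot(y_k-y_{k+1})}{y_{k+1}-y}.
\]
The two right-hand sides add up to
\[
 \ip{M_k(z_k-z_{k+1})}{z_{k+1}-z}=Q_k(z_k-z)-Q_k(z_{k+1}-z)-Q_k(z_k-z_{k+1}).
\]
Drop the last term and sum over $k$. Since $L_\lambda$ is convex in $X$ and affine in $y$,
\begin{align}\label{eq:tele}
 K\big(L_\lambda(\bar X_K,y)-L_\lambda(X,\bar y_K)\big)
 \le Q_0(z_0-z)-Q_K(z_K-z)+\sum_{k=1}^K(Q_k-Q_{k-1})(z_k-z),
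\end{align}
where $\rho_K=W_K/(8R)$. We bound the contribution of each entry to the right-hand side.

\emph{Growth of a weight.} Fix $(i,j)$ and put $w_k=(W_k)_{ij}$, $x_k=(X_k-X_0)_{ij}$, $x=(X-X_0)_{ij}$ and $a=|x|$. By Step~5, $|x_k|\le w_k$, with equality whenever $w_k>w_{k-1}$. Let $\sigma=S(y_k)_{ij}$. Step~3 gives $|x_{k+1}|\le|x_k-w_k\sigma/(8R)|$. If $(X_0)_{ij}=0$, it also gives $0\le x_{k+1}\le[x_k-w_k\sigma/(8R)]_+$. In either case, \eqref{eq:slack} yields $|x_{k+1}|\le\frac32w_k$. Hence
\[
 \theta_k:=w_k/w_{k-1}\in[1,\tfrac32]\qquad\text{and so}\qquad\theta_k-1\le\tfrac54\ln\theta_k .
\]
The last inequality follows from concavity of the logarithm and $\frac54\ln\frac32>\frac12$.

\emph{The end terms.} Since $\linf{y_0-y}\le R$, the left side of \eqref{eq:Q} shows that the entry contributes to $Q_0(z_0-z)$ at most
\begin{align}\label{eq:first}
 4Ra^2/w_0+2Ra+Rw_0/4 .
\end{align}
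For every $k$ we have $\linf{y_k-y}\le2R$. By the right side of \eqref{eq:Q}, the entry contributes to $Q_K(z_K-z)$ at least $4R(\xi-x)^2/w_K$, for some $\xi$ with $|\xi|\le\frac32w_K$. As $(\xi-x)^2\ge a^2-3aw_K$, it contributes to $-Q_K(z_K-z)$ at most
\begin{align}\label{eq:last}
 -4Ra^2/w_K+12Ra .
\end{align}

\emph{The changes of metric.} The cross term on the left of \eqref{eq:Q} does not depend on $w$. If $w_k>w_{k-1}$, then $(x_k-x)^2\ge(w_k-a)^2$. So the entry contributes to $(Q_k-Q_{k-1})(z_k-z)$ at most
\begin{align}
 &-4R\Big(\frac1{w_{k-1}}-\frac1{w_k}\Big)(w_k-a)^2+R(w_k-w_{k-1})\nonumber\\
 &\qquad=-4Ra^2\Big(\frac1{w_{k-1}}-\frac1{w_k}\Big)+8Ra(\theta_k-1)-R(4\theta_k-1)(w_k-w_{k-1})\nonumber\\
 &\qquad\le-4Ra^2\Big(\frac1{w_{k-1}}-\frac1{w_k}\Big)+10Ra\ln\theta_k-3R(w_k-w_{k-1}).\label{eq:mid}
\end{align}
If $w_k=w_{k-1}$, the contribution and this bound are both zero.

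Add \eqref{eq:first}, \eqref{eq:last}, and \eqref{eq:mid} for $k=1,\dots,K$. The terms in $a^2$ cancel exactly, and what remains is
\[
 R\Big(14a+10a\ln\frac{w_K}{w_0}-3w_K+\frac{13}4w_0\Big).
\]
For $a=0$, this is at most $4Rw_0$. For $a>0$, we have
\[
 \max_{w>0}\big(10a\ln(w/a)-3w\big)=10a\big(\ln\tfrac{10}3-1\big)\le3a,
\]
so it is at most $R(10a\ln(a/w_0)+17a+4w_0)$. Summing over the entries in \eqref{eq:tele} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}
On $B$ we have $S(y)\ge-2$, and $X_0=0$, so \eqref{eq:slack} holds. Apply Lemma~\ref{lem:gap} with $K=k$, $X=X^\star$ and $y=\sign(b-\A\bar X_k)$. The left-hand side is $\Phi(\bar X_k)-\OPT$. Both $X^\star$ and $W_0$ have total mass one, so the right-hand side is $(10\,\mathcal I+21)/k$. Finally, $X^\star_{ij}\le q_j$ gives $\mathcal I\le\sum_ip_i\ln(1/p_i)\le\ln m$, and in the same way $\mathcal I\le\ln n$. \qed

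\subsection{Proof of Theorem~\ref{thm:lin}}
The proof compares the iterates with solutions of nearby problems. These problems appear only in the analysis. Call $b'=(p',q')$ \emph{admissible} if $p'$ and $q'$ are nonnegative and have the same sum. For admissible $b'$ and any real matrix $C'$, let $\OT(b',C')$ be problem \eqref{eq:ot} with these data. It has an optimal plan and an optimal potential.

We need three perturbation lemmas of a classical kind, proved in Appendix~\ref{app:pert}. The first is a proximity bound, and is the source of the factor $\ell$.

\begin{lemma}\label{lem:prox}
Let $b',b''$ be admissible and let $C',C''$ be real matrices.
\begin{enumerate}
\item[(a)] Every optimal plan of $\OT(b',C')$ is within $\ell\lone{b''-b'}$ of an optimal plan of $\OT(b'',C')$.
\item[(b)] Every optimal potential of $\OT(b',C')$ is within $2\ell\linf{C''-C'}$ of an optimal potential of $\OT(b',C'')$.
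\end{enumerate}
\end{lemma}

The second is Ekeland's principle \cite{Eke}, specialized to OT.

\begin{lemma}\label{lem:eke}
Let $(X,y)$ be a feasible primal-dual pair for $\OT(b',C')$ with gap at most $G$, and let $\alpha,\beta>0$.
\begin{enumerate}
\item[(a)] $X$ is within $G/\beta$ of an optimal plan of $\OT(b',C'')$, for some $C''$ with $\linf{C''-C'}\le\beta$.
\item[(b)] $y$ is within $G/\alpha$ of an optimal potential of $\OT(b'',C')$, for some admissible $b''$ with $\lone{b''-b'}\le\alpha$.
\end{enumerate}
\end{lemma}

The third says that small enough perturbations create no new solutions.

\begin{lemma}\label{lem:sep}\leavevmode
\begin{enumerate}
\item[(a)] If $\linf{C'-C}<\delta_C$, every optimal plan of $\OT(b,C')$ is optimal for $\OT(b,C)$.
\item[(b)] If $b'$ is admissible and $\lone{b'-b}<\delta_b$, every optimal potential of $\OT(b',C)$ is optimal for $\OT(b,C)$.
\item[(c)] Every $X\ge0$ satisfies $\dist(X,\mathcal X^\star)\le4\err(X)/\delta_C$.
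\end{enumerate}
\end{lemma}

We can now say what it means to be accurate at the scales $(P,D)$.
\begin{itemize}
\item $\mathcal P(P,D)$ is the set of $X\ge0$ within $P$ of an optimal plan of $\OT(b,C')$, for some $C'$ with $\linf{C'-C}\le D/\kappa$.
\item $\mathcal D(P,D)$ is the set of $y$ within $D$ of an optimal potential of $\OT(b',C)$, for some admissible $b'$ with $\lone{b'-b}\le P/\kappa$.
\end{itemize}
A call $\Epoch(X,y,P,D)$ is \emph{valid} if $X\in\mathcal P(P,D)$ and $y\in\mathcal D(P,D)$.

\begin{lemma}\label{lem:epoch}
The output $(\bar X,\bar y)$ of a valid call $\Epoch(X,y,P,D)$ satisfies
\[
 \bar X\in\mathcal P(P/32,16D),\qquad\bar y\in\mathcal D(16P,D/32),\qquad\err(\bar X)\le\max(P,D).
\]
\end{lemma}

\begin{proof}
Put $\alpha=P/\kappa$, $\beta=D/\kappa$, $E=\alpha D=\beta P$ and $G=E/64$. Note that $\lambda=2\beta$.

\emph{Step 1: a nearby optimal pair.} Let $C'$ and $b'$ be the perturbations in the definition of validity. By Lemma~\ref{lem:prox}, $\OT(b',C')$ has an optimal plan $\hat X$ and an optimal potential $\hat y$ with
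\[
 \lone{\hat X-X}\le P+\ell\alpha\le2P,\qquad\linf{\hat y-y}\le D+2\ell\beta\le2D .
\]
The matrix $C'-\A^*\hat y$ is nonnegative and vanishes on the support of $\hat X$. It differs from $S(y)$ by at most $\beta+4D\le5D$ in each entry. Thus $S(y)\ge-5D$ everywhere, and $S(y)\le5D$ on the support of $\hat X$. The entries set to zero in $X_0$ lie outside this support, so $\lone{\hat X-X_0}\le2P$.

Moving from $y$ to another point of $B$ changes each slack by at most $2R=6D$. Since $11D\le4R$, condition \eqref{eq:slack} holds. Let $y'\in B$, and let $X'\ge0$ satisfy $\lone{X'-X_0}\le13P$. Every ratio $a_{ij}/(W_0)_{ij}$ in Lemma~\ref{lem:gap} is then at most $13mn$, and therefore
\begin{align}\label{eq:G}
 L_\lambda(\bar X,y')-L_\lambda(X',\bar y)
 \le\frac{3DP}{K^\star}\big(130\ln(13mn)+225\big)
 \le\frac{390\,DP\ln(75mn)}{K^\star}\le G .
\end{align}

\emph{Step 2: the marginals.} Since $\ip{C'-\A^*\hat y}{\bar X-\hat X}\ge0$ and $\linf{\hat y-\bar y}\le5D$,
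\begin{align*}
 L(\bar X,\hat y)-L(\hat X,\bar y)&=\ip{S(\hat y)}{\bar X-\hat X}+\ip{\hat y-\bar y}{b-b'}\\
 &\ge-\beta\lone{\bar X-\hat X}-5D\alpha\ \ge\ -\beta\lone{\bar X-X_0}-7E .
\end{align*}
Apply \eqref{eq:G} with $X'=\hat X$ and $y'=\hat y+D\sign(b-\A\bar X)\in B$. Here $L(\bar X,y')=L(\bar X,\hat y)+D\res(\bar X)$ and $\lambda\lone{\hat X-X_0}\le4E$. We obtain
\[
 D\res(\bar X)+\beta\lone{\bar X-X_0}\le11E+G\le12E .
\]
Hence $\res(\bar X)\le12\alpha$ and $\lone{\bar X-X_0}\le12P$.

\emph{Step 3: the slacks.} Let $Z\le\bar X$ satisfy $\lone Z\le P$. By Step~2, we may take $X'=\bar X-Z$ and $y'=\bar y$ in \eqref{eq:G}. This gives
\begin{align}\label{eq:Z}
 \ip{S(\bar y)}{Z}\le G+2\beta\lone Z .
\end{align}
Choosing $Z$ with a single nonzero entry, equal to $-P$, shows that $S(\bar y)\ge-3\beta$. Next, let $X^>$ be the restriction of $\bar X$ to the entries where $S(\bar y)>3\beta$. If $\lone{X^>}\ge P$, then $Z=PX^>/\lone{X^>}$ would give $3E\le G+2E$, which is false. So $Z=X^>$ is allowed in \eqref{eq:Z}, and
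\begin{align}\label{eq:comp}
 \ip{[S(\bar y)-3\beta]_+}{\bar X}\le G .
\end{align}

\emph{Step 4: back to exact solutions.} Define $\bar b=\A\bar X$ and $\bar C=\A^*\bar y+[S(\bar y)-3\beta]_+$. Then $\lone{\bar b-b}\le12\alpha$. Also $C-\bar C=\min(S(\bar y),3\beta)$, so $\linf{\bar C-C}\le3\beta$. By \eqref{eq:comp}, $(\bar X,\bar y)$ is a feasible pair for $\OT(\bar b,\bar C)$ with gap at most $G$.

By Lemma~\ref{lem:eke}(a), $\bar X$ is within $P/64$ of an optimal plan of $\OT(\bar b,C'')$, where $\linf{C''-C}\le4\beta$. By Lemma~\ref{lem:prox}(a), it is within $P/64+12\ell\alpha\le P/32$ of an optimal plan $X''$ of $\OT(b,C'')$. Thus $\bar X\in\mathcal P(P/32,16D)$.

By Lemma~\ref{lem:eke}(b), $\bar y$ is within $D/64$ of an optimal potential of $\OT(b'',\bar C)$, where $\lone{b''-b}\le13\alpha$. By Lemma~\ref{lem:prox}(b), it is within $D/64+6\ell\beta\le D/32$ of an optimal potential of $\OT(b'',C)$. Thus $\bar y\in\mathcal D(16P,D/32)$.

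Finally, for $X^\star\in\mathcal X^\star$ we have $\err(X'')\le\ip{C-C''}{X''-X^\star}\le8\beta$. The function $\Phi$ is $3$-Lipschitz in $\lone\cdot$, so $\err(\bar X)\le3P/32+8\beta\le\max(P,D)$.
\end{proof}

\begin{lemma}\label{lem:grid}
If $y$ is within $D$ of an optimal potential of $\OT(b,C)$, then every epoch in $\Grid(y,D,J)$ is valid, and the last one has radii $(2^{-J},2^{-J}D)$. The hypothesis holds for $y=0$ and $D=1$. In particular, $\Grid(0,1,J)$ returns $X$ with $\err(X)\le2^{-J}$.
\end{lemma}

\begin{proof}
Let $P_{s,t}=16^t32^{-s}$ and $D_{s,t}=16^s32^{-t}D$. We use induction in the order of execution.

If $s=0$, the input plan is $0$, which lies in $\mathcal P(P_{0,t},D_{0,t})$ because $P_{0,t}\ge1$. Otherwise it comes from epoch $(s-1,t)$, and Lemma~\ref{lem:epoch} places it in
\[
 \mathcal P(P_{s-1,t}/32,\,16D_{s-1,t})=\mathcal P(P_{s,t},D_{s,t}).
\]
If $t=0$, the input potential is $y$, which lies in $\mathcal D(P_{s,0},D_{s,0})$ because $D_{s,0}\ge D$. Otherwise it comes from epoch $(s,t-1)$ and lies in
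\[
 \mathcal D(16P_{s,t-1},\,D_{s,t-1}/32)=\mathcal D(P_{s,t},D_{s,t}).
\]

For the second claim, take an optimal potential and shift it by a multiple of $(\ones_m,-\ones_n)$ so that $\max_i\mu_i=0$. Replace each $\nu_j$ by $\min_i(C_{ij}-\mu_i)\in[0,1]$, and then each $\mu_i$ by $\min_j(C_{ij}-\nu_j)\in[-1,1]$. Both replacements preserve feasibility and decrease no component, so the result is optimal. The last claim follows from Lemma~\ref{lem:epoch}.
\end{proof}

We now prove the theorem. Round $J$ of Algorithm~\ref{alg:restart} has $(J+1)^2+J^2\le5J^2$ epochs, so it is complete after at most $\frac{20}3J^2\le7J^2$ epochs in total. Given $N\ge7$, let $J$ be the largest power of two with $7J^2\le N$. Then $J^2\ge N/28$. By Lemma~\ref{lem:grid} and the choice of $X^{(N)}$, we have $\err(X^{(N)})\le2^{-J}$. This proves (i).

Under the hypothesis of (ii), $2^{-J}\le\delta$. Consider a valid epoch with radii $(\eta,\eta)$, where $\eta\le2^{-J}$. The perturbations attached to its output by Lemma~\ref{lem:epoch} have size at most $16\eta/\kappa<\delta$. By Lemma~\ref{lem:sep}(a) and (b), the output plan and potential are each within $\eta/32$ of optimal ones for $\OT(b,C)$ itself. They are therefore valid inputs for the radii $(\eta/32,\eta/32)$.

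The grid of round $J$ ends with a valid epoch with $\eta=2^{-J}$. By induction, the $J^2$ epochs that follow are all valid. The last of them gives
\[
 \err(X^{(N)})\le2^{-J-5J^2}\le2^{-5N/28}\le2^{-N/6}=r^k .
\]
The distance bound follows from Lemma~\ref{lem:sep}(c). \qed

\subsection{Proof of Theorem~\ref{thm:unif}}
Let $T=\lceil\log_2(1/\epsilon)\rceil$, and let $J\ge0$ be the smallest integer with $2^{4-J}<\kappa\delta'$. Then $J+1=O(\log(2+1/(\ell\delta')))$, so it suffices to use $O((J+1)T)$ epochs. If $J>T$, we run $\Grid(0,1,T)$ and apply Lemma~\ref{lem:grid}. Otherwise we proceed in two stages.

\emph{The potential.} Suppose that $y$ is within $D$ of an optimal potential of $\OT(b,C)$. By Lemmas~\ref{lem:epoch} and~\ref{lem:grid}, $\Grid(y,D,J)$ returns a potential in $\mathcal D(2^{4-J},2^{-J-5}D)$. Since $2^{4-J}/\kappa<\delta_b$, Lemma~\ref{lem:sep}(b) shows that it is within $2^{-J-5}D$ of an optimal potential of $\OT(b,C)$. Start from $y=0$ and $D=1$, and repeat this $\lceil5T/(J+5)\rceil$ times, replacing $D$ by $2^{-J-5}D$ each time. As $J\le T$, this takes $O((J+1)T)$ epochs. The resulting $y$ is within $32^{-T}$ of an optimal potential.

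\emph{The plan.} Keep this $y$ fixed and start from $X=0$. For $s=0,\dots,T$, replace $X$ by the plan returned by $\Epoch(X,y,32^{-s},16^s32^{-T})$. The potential is a valid input for each call, and so is the plan, by induction and Lemma~\ref{lem:epoch}. Both radii of the last call are at most $2^{-T}$, so $\err(X)\le\epsilon$.

For uniform marginals we may take $\delta'=1/(mn)$, and $\delta'=1/n$ if $m=n$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}
Let $h=\min(\ell,\lfloor1/(4\epsilon)\rfloor)$. We may assume $h\ge3$. Place rows at the positions $1,3,\dots,2h-1$ and columns at the positions $2,4,\dots,2h$, with mass $1/h$ at each position. Position $1$ holds $m-h+1$ rows and position $2h$ holds $n-h+1$ columns, which share the mass equally. Every other position holds a single row or column. The cost is $0$ between consecutive positions and $1$ otherwise. Sending position $2t-1$ to position $2t$ for each $t$ shows that $\OPT=0$.

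The \emph{$k$-history} of a row or column is the sequence of its states up to the end of step $k$. Within one run, the global states are common to all entries. Hence the state of entry $(i,j)$ after step $k+1$ is determined by $C_{ij}$ and the $k$-histories of row $i$ and column $j$. The same holds for the output $X_{ij}$ after $k$ steps.

We claim that all rows with positions in $[k+2,\,2h-k-1]$ have the same $k$-history, and likewise for columns. This holds for $k=0$, since their masses are equal. Assume it for $k$, and take a row with position in $[k+3,\,2h-k-2]$. It has exactly two entries of cost $0$, and both of their columns have the common $k$-history. The multiset of pairs $(C_{ij},\ k\text{-history of column }j)$ is thus the same for all such rows, so their next states agree. The same argument applies to columns, which proves the claim.

Suppose that the method stops after $k\le h-3$ steps, and let $t=\lceil h/2\rceil$. The rows at positions $2t-1$ and $2t+1$ have the same $k$-history. They therefore send the same amount $x$ to the column at position $2t$. Let $c=\ip CX$, which is the total mass on entries of cost $1$.

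Among the positions up to $2t$, the rows and the columns have the same prescribed mass. So the total of their column sums exceeds the total of their row sums by at most $\res(X)$. This excess equals the mass entering these positions from the right, which is at least $x$, minus the mass leaving them to the right, which is at most $c$. Thus $x\le c+\res(X)$. The column at position $2t$ gives $1/h-\res(X)\le2x+c$. Combining the two inequalities,
\[
 \err(X)=c+\res(X)\ge\frac1{3h}>\epsilon .
\]
At least $h-2$ steps are therefore needed. \qed

\section{Algorithm~\ref{alg:base} as a DR iteration}\label{app:dr}
Fix $\rho>0$. Equip pairs $(X',X'')$ of $m\times n$ matrices with the squared norm $\sum_{i,j}(X'^2_{ij}+X''^2_{ij})/(2\rho_{ij})$, and define
\begin{align*}
 f(X',X'')&=\begin{cases}\ip C{X'}+\lambda\lone{X'-X_0}&\text{if }X'=X''\ge0,\\+\infty&\text{otherwise,}\end{cases}\\
 g(X',X'')&=\max_{(\mu,\nu)\in B}\ \ip\mu{p-X'\ones_n}+\ip\nu{q-X''^\top\ones_m}.
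\end{align*}
Minimizing $f+g$ is problem \eqref{eq:saddle}. For $y=(\mu,\nu)$, let
\[
 \Gamma y=\big(2\rho\odot(\mu\ones_n^\top),\ 2\rho\odot(\ones_m\nu^\top)\big),
\]
and suppose that $Y_k=(X_k,X_k)+\Gamma y_k$.

The two components of $Y_k$ have average $X_k+\rho\odot\A^*y_k$. Hence $\prox_f(Y_k)=(X_{k+1},X_{k+1})$, with $X_{k+1}$ as in Step~3. Exchanging the minimum and the maximum in the definition of $\prox_g$ gives
\[
 \prox_g(V',V'')=(V',V'')+\Gamma y^+,\qquad
 y^+=\mathsf P_B\Big(\frac{b-(V'\ones_n,\,V''^\top\ones_m)}{2\A\rho}\Big).
\]
For $(V',V'')=2\prox_f(Y_k)-Y_k$, the vector $y^+$ is $y_{k+1}$ of Step~4. Then \eqref{eq:dr} gives $Y_{k+1}=(X_{k+1},X_{k+1})+\Gamma y_{k+1}$, which has the same form as $Y_k$. When the penalties change, Algorithm~\ref{alg:base} keeps $(X_{k+1},y_{k+1})$ and forms the DR variable with the new $\Gamma$.

\section{Rounding and perturbation of OT}\label{app:pert}
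We use the flow decomposition theorem \cite[Section~3.5]{AMO} in the following form. View a matrix $U$ as a flow on the complete bipartite graph, running from row $i$ to column $j$ if $U_{ij}>0$ and in the opposite direction if $U_{ij}<0$. Then $U$ is a sum of positive multiples of signed simple cycles and signed simple paths, all agreeing in sign with $U$. The multipliers of the paths add up to $\frac12\lone{\A U}$. Note that a simple path or cycle has at most $2\ell$ edges.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Scale down each row whose sum exceeds $p_i$ until its sum is $p_i$, and then do the same for the columns. The remaining row and column deficits are nonnegative and have equal sums. Adding their outer product, divided by this common sum if it is positive, gives a feasible $\tilde X$.

The removed mass is at most $\lone{[\A X-b]_+}=\frac12\res(X)+\lone X-1$, which is at most $\res(X)$. The added mass equals $1-\lone X$ plus the removed mass, so it is at most $\frac12\res(X)$. This gives the first bound. Since $0\le C\le1$, it also gives $\ip C{\tilde X}\le\ip CX+\frac12\res(X)$, which is the second.
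\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
(a) Let $X'$ be optimal for $\OT(b',C')$, and let $X''$ be a nearest optimal plan of $\OT(b'',C')$. Suppose that the decomposition of $X''-X'$ contains a cycle term $\tau Z$. Then $X'+\tau Z$ and $X''-\tau Z$ are feasible for their respective problems, which forces $\ip{C'}Z=0$. So $X''-\tau Z$ is optimal and nearer to $X'$, a contradiction. Only paths occur, and $\lone{X''-X'}\le2\ell\cdot\frac12\lone{b''-b'}$.

(b) Put $\beta=\linf{C''-C'}$. Let $y'$ be optimal for $\OT(b',C')$, and let $y''$ be the optimal potential of $\OT(b',C'')$ nearest to it in the Euclidean norm. Define $d_i=\mu''_i-\mu'_i$ on rows and $d_j=\nu'_j-\nu''_j$ on columns. The slack matrices $S'=C'-\A^*y'$ and $S''=C''-\A^*y''$ are nonnegative, and
\[
 |S'_{ij}-S''_{ij}-(d_i-d_j)|\le\beta .
\]
Suppose that $d_v>2\ell\beta$ at some vertex $v$. Let $U$ be the set of vertices reachable from $v$ along edges $u\to u'$ with $d_{u'}\ge d_u-\beta$. Each is reached by a simple path, so $d>0$ on $U$. If row $i$ is in $U$ and column $j$ is not, then $d_i-d_j>\beta$, so $S'_{ij}>0$. If column $j$ is in $U$ and row $i$ is not, then $d_j-d_i>\beta$, so $S''_{ij}>0$.

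Let $\chi$ equal $+1$ on the rows in $U$, $-1$ on the columns in $U$, and $0$ elsewhere. For small $\tau>0$, the potentials $y'+\tau\chi$ and $y''-\tau\chi$ are feasible for their respective problems, which forces $\ip{b'}\chi=0$. So $y''-\tau\chi$ is optimal. It lowers $d$ by $\tau$ on $U$ and is therefore nearer to $y'$, a contradiction. Hence $d\le2\ell\beta$. Exchanging the roles of rows and columns changes the sign of $d$, and gives $d\ge-2\ell\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eke}]
(a) Let $X^\circ$ minimize $\ip{C'}{\cdot}+\beta\lone{\cdot-X}$ over the feasible plans. Comparison with $X$ and weak duality give $\beta\lone{X^\circ-X}\le\ip{C'}{X-X^\circ}\le G$. By the optimality condition, $X^\circ$ minimizes $\ip{C'+H}{\cdot}$ over the same set, for a subgradient $H$ of the norm term. Such an $H$ has $\linf H\le\beta$.

(b) The function $\ip{b'}\cdot$ is bounded above on the feasible potentials. So $\ip{b'}\cdot-\alpha\linf{\cdot-y}$ attains its maximum there, at some $y^\circ$. As before, $\alpha\linf{y^\circ-y}\le G$, and $y^\circ$ maximizes $\ip{b''}\cdot$ for some $b''$ with $\lone{b''-b'}\le\alpha$. This maximum is finite. By linear programming duality, $b''=\A X'$ for some $X'\ge0$, so $b''$ is admissible.
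\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
(a) Let $X$ be feasible but not optimal for $\OT(b,C)$, and let $X^\star\in\mathcal X^\star$. The decomposition of $X^\star-X$ consists of cycles, and some term $\tau Z$ has $\ip CZ<0$. Then $\ip CZ\le-\delta_C\lone Z$, so $\ip{C'}Z<0$. Since $X+\tau Z$ is feasible, $X$ is not optimal for $\OT(b,C')$.

(b) Let $y$ be optimal for $\OT(b',C)$. For a set $U$ of rows, let $V(U)$ be the set of columns $j$ with $S(y)_{ij}=0$ for some $i\in U$. By Gale's theorem \cite{Gale}, admissible marginals $(p',q')$ have a plan supported on the zeros of $S(y)$ if and only if
\[
 \sum_{i\in U}p'_i-\sum_{j\in V(U)}q'_j\le0\qquad\text{for all }U .
\]
These inequalities hold for $b'$, by complementary slackness. For $b$, each left-hand side is then less than $\delta_b$, and hence nonpositive. So $b$ has a plan supported on the zeros of $S(y)$, and $y$ is optimal for $\OT(b,C)$.

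(c) Let $\tilde X$ be the plan of Lemma~\ref{lem:round}, and let $X^\star$ be a nearest point of $\mathcal X^\star$. For each term $\tau Z$ in the decomposition of $\tilde X-X^\star$, the plan $X^\star+\tau Z$ is feasible and nearer to $\tilde X$, so it is not optimal. Thus $\ip CZ\ge\delta_C\lone Z$. Summing over the terms gives $\ip C{\tilde X}-\OPT\ge\delta_C\lone{\tilde X-X^\star}$. By Lemma~\ref{lem:round} and $\delta_C\le1$,
\[
 \dist(X,\mathcal X^\star)\le2\res(X)+\frac{\ip C{\tilde X}-\OPT}{\delta_C}\le\frac{4\err(X)}{\delta_C}. \qedhere
\]
\end{proof}

\end{document}
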